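# The Price of Learning in Gaussian Quadratic Discrimination under Moderate Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang and Cheng proved that their generalized quadratic discriminant rule has the same limiting error as the oracle rule when the classes are well separated. Both limits are zero, which leaves open how close the errors can be in ratio. We study this question in the worst case, for two centered Gaussian classes with unknown covariance matrices, $n$ training vectors per class, and $p/n\to c\in(0,1)$. The oracle error is bounded by the Chernoff coefficients $\rho_t$. For $c/(1+c)<t\le 1/2$, we construct a rule whose error, for every pair of covariance matrices, is at most a constant times
$$\rho_t\prod_{k=1}^p\Big(1-\frac{1-t}{t}\cdot\frac{p-k}{n-k}\Big)^{-1/2}.$$
No classifier improves this factor by more than $O(\sqrt p)$. Its exponential order remains optimal for bounded eigenvalues, in the limit of a large bound. For $t<c/(1+c)$, no factor $e^{Mp}$ with $M$ independent of the eigenvalue bound suffices. Up to such a factor, the largest power of the oracle error that a trained rule can guarantee is exactly $1/(1+c)$. The generalized rule guarantees no positive power, and no function of its four statistics attains the optimal exponential order at $t=1/2$.

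## 1 Introduction

Consider two classes $N_p(0,\Sigma_1)$ and $N_p(0,\Sigma_2)$, with densities $f_1$ and $f_2$. A rule $\phi$, possibly randomized, receives independent training vectors $x_1,\dots,x_n$ from class 1 and $y_1,\dots,y_n$ from class 2, and labels a new vector $z$. Its misclassification rate is
$$R(\phi)=\tfrac12\big[\mathbb P_{2|1}+\mathbb P_{1|2}\big],$$
where $\mathbb P_{i|j}$ is the probability, over the training data and $z$, that a vector from class $j$ receives label $i$.

The fixed-dimensional theory of quadratic discriminant analysis (QDA) is presented in [1]. In high dimension, minimax rates and phase diagrams are known under sparsity [2, 17]. When $p$ is proportional to $n$, limiting error rates have been computed for regularized rules [7] and for spiked covariance models [14, 16]. These works concern the limit of the error or its difference from the Bayes error. Such comparisons cannot distinguish two rules whose errors are both exponentially small.

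The benchmark is the optimal QDA, which chooses class 1 when $f_1(z)>f_2(z)$. Its rate $R^O$ satisfies Chernoff's inequalities [3]:
$$2R^O\le\rho_t:=\int f_1^tf_2^{1-t}=\frac{|\Sigma_1|^{(1-t)/2}|\Sigma_2|^{t/2}}{|(1-t)\Sigma_1+t\Sigma_2|^{1/2}},\qquad 0<t<1.\tag{1.1}$$
The case $t=1/2$ is the Bhattacharyya bound.

Let $S_i$ be the sample covariance matrices, and $D_i$ the squared sample Mahalanobis distances from $z$ to the two sample means. For equal sample sizes, the generalized QDA of Yang and Cheng [18] chooses class 1 when
$$(1-p/n)D_1+\log|S_1|<(1-p/n)D_2+\log|S_2|.\tag{1.2}$$
They show that its rate satisfies $R^G-R^O\to0$ in an "easy" case. This case includes all pairs with bounded spectra for which a positive fraction of the eigenvalues of $\Sigma_1\Sigma_2^{-1}$ stay away from 1.

A simple example shows how much a vanishing difference can hide. Let $\Sigma_2=\lambda\Sigma_1$. As $\lambda$ increases, the exponent $-p^{-1}\log R^O$ grows at the order $\log\lambda$. The exponent of (1.2) grows at most at the order $\log\log\lambda$ (Proposition 3.1). We ask how much of this loss is forced by having to learn the covariance matrices.

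Our answer is a version of (1.1) for trained rules, with a lower bound that applies to every classifier. The orders $t$ that survive training, up to an exponential factor, are exactly
$$\frac c{1+c}\le t\le\frac1{1+c},$$
and we find the best exponential factor for each of them.

Comparing a rule with a power of the oracle error is the competitive minimax criterion of Feder and Merhav [8]. Error exponents with training data on a fixed finite alphabet were studied by Gutman [10]. Our rule adds one term to Geisser's predictive rule [9]. The weights in that term come from the triangular group, as in the James–Stein covariance estimator [12] and the predictive distribution of [6]. One of our lower bounds uses Hunt–Stein averaging [13]. To our knowledge, the two-sample identity in Theorem 2.1, the resulting rule and the sharp factors are new.

Section 2 derives the rule. Section 3 states the upper and lower bounds and compares them with the optimal and generalized QDA. Section 4 evaluates the constants. The proofs are in Appendix A.

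## 2 Methodology – Compare the Two Labelings

We work under the following conditions. Remark 3.1 discusses unequal sample sizes and unknown means.

**Condition 2.1** [Population]. The classes are $N_p(0,\Sigma_1)$ and $N_p(0,\Sigma_2)$. We write $\Theta_\infty$ for the set of all positive definite pairs, and $\Theta_\kappa$ for the pairs with all eigenvalues in $[1/\kappa,\kappa]$.

**Condition 2.2** [Dimensionality]. Each class has $n$ training vectors, and $p/n\to c\in(0,1)$. Put $t_0=c/(1+c)$.

### 2.1 A statistic with an explicit law under both labels

Fix an integer $m$ with $p\le m\le n$, and let
$$W_1=\sum_{i=1}^nx_ix_i^T,\quad W_2=\sum_{j=1}^my_jy_j^T,\quad T=W_1+W_2+zz^T,\quad J_i=1+z^TW_i^{-1}z.$$
For a positive definite matrix $M$, let $\operatorname{piv}_k(M)$ be the square of the $k$th diagonal entry of its lower Cholesky factor. Put $F(U,V)=U+UV^{-1}U$. The two possible labels of $z$ give
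$$F^+=F(W_1+zz^T,W_2),\qquad F^-=F(W_1,W_2+zz^T).$$
Our statistic is $r=(r_1,\dots,r_p)$, where $r_k=\operatorname{piv}_k(F^+)/\operatorname{piv}_k(F^-)$.

For $\beta>1$, let $Z(\beta)=\int_{\mathbb R}(1+\tau^2)^{-\beta/2}d\tau$. Define
$$\gamma_\nu=\prod_{k=1}^pZ(\nu+2-k)^{-1}=\frac{\Gamma((\nu+1)/2)}{\pi^{p/2}\,\Gamma((\nu+1-p)/2)}$$
and
$$\begin{aligned}
g_1&=\gamma_n\big(|W_2|/|T|\big)^{1/2}J_1^{-(n+1)/2}\prod_kr_k^{(k-1)/2},\\
g_2&=\gamma_m\big(|W_1|/|T|\big)^{1/2}J_2^{-(m+1)/2}\prod_kr_k^{(p-k)/2}.
\end{aligned}$$
Write $\mathbb E_i$ for expectation when $z$ belongs to class $i$.

**Theorem 2.1.** *Under Condition 2.1, with $p\le m\le n$, we have $r_k\ge1$ and $\prod_kr_k=J_1J_2$. For every pair in $\Theta_\infty$ and every measurable $h\ge0$,*
$$\mathbb E_1\Big[\frac{h(r)}{g_1}\,\Big|\,W_2,T\Big]=\mathbb E_2\Big[\frac{h(r)}{g_2}\,\Big|\,W_1,T\Big]=\int_{\mathbb R^p}h(1+\tau_1^2,\dots,1+\tau_p^2)\,d\tau.\tag{2.1}$$

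Thus $g_1$ and $g_2$ act as conditional densities with respect to a common measure, and neither involves an unknown parameter.

### 2.2 A corrected predictive rule

For a fixed $t\in(t_0,1/2]$, take
$$m=\Big\lceil\frac{t(n+1)}{1-t}\Big\rceil-1.$$
Then $m\le n$ and $m-p\asymp p$. At $t=1/2$ we have $m=n$.

The rule $\phi_t$ chooses class 1 when $g_1>g_2$, that is, when
$$\begin{aligned}
&(n+1)\log J_1+\log|W_1|-2\log\gamma_n+\sum_{k=1}^p(p+1-2k)\log r_k\\
&\qquad<(m+1)\log J_2+\log|W_2|-2\log\gamma_m.
\end{aligned}\tag{2.2}$$
It takes $O(np^2)$ arithmetic operations. Without the sum, (2.2) is Geisser's rule for known means. The sum depends on the order of the coordinates, but our bounds hold for every order.

### 2.3 Another interpretation of the rule

The reason for (2.2) is that a geometric mean of $g_1$ and $g_2$ can be integrated one coordinate at a time. Set
$$\beta_k=t(n+2-k)-(1-t)(p-k),\qquad q_t(r)=\prod_k\frac{r_k^{-\beta_k/2}}{Z(\beta_k)}.$$
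Since $t>t_0$, all the $\beta_k$ are of order $p$. For $h=q_t$, the right side of (2.1) equals 1. Define also
$$H_t(U,V)=\gamma_n^t\gamma_m^{1-t}\Big(\prod_kZ(\beta_k)\Big)\frac{|U|^{(1-t)/2}|V|^{t/2}}{|U+V|^{1/2}}.$$
We have $(1-t)(m+1)\ge t(n+1)$, $J_2\ge1$ and $J_1J_2=\prod_kr_k$. Together with monotonicity of the determinant, these give
$$g_1^tg_2^{1-t}\le q_t(r)\min\big\{H_t(W_1,W_2),\ H_t(W_1+zz^T,W_2),\ H_t(W_1,W_2+zz^T)\big\}.\tag{2.3}$$
The expression $H_t$ is a sample version of (1.1). The construction was suggested by viewing $F^-\mapsto F^+$ as a convolution step on positive definite matrices and testing it against powers of principal minors, in the spirit of Herz [11].

Inequality (2.3) also lets us combine different orders. For $t>1/2$, define all objects by interchanging the classes and using the order $1-t$. Given a finite set $\mathcal T\subset(t_0,1-t_0)$, let
$$\mathcal E_i=\max_{t\in\mathcal T}\ q_t(r)/g_i,$$
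where $r$ and $g_i$ are those belonging to $t$. Since $\mathbb E_i\mathcal E_i\le|\mathcal T|$, a large value of $\mathcal E_i$ is evidence against class $i$.

The rule $\phi_{\mathcal T}$ chooses the class with the smaller $\mathcal E_i$ if $\max(\mathcal E_1,\mathcal E_2)\ge p$. Otherwise it follows (1.2).

## 3 Misclassification Rate Results

Conditions 2.1 and 2.2 are assumed throughout this section.

### 3.1 The sharp Chernoff bound for trained rules

Let
$$a_k=\frac{p-k}{n-k},\qquad K_p(t)=\prod_{k=1}^p\Big(1-\frac{1-t}{t}a_k\Big)^{-1/2}.$$

**Theorem 3.1.** *Fix $t\in(t_0,1/2]$. There is a constant $C=C(c,t)$ such that, for all large $p$,*
$$\frac{K_p(t)}{C\sqrt p}\ \le\ \inf_\phi\sup_{\Theta_\infty}\frac{R(\phi)}{\rho_t}\ \le\ \sup_{\Theta_\infty}\frac{R(\phi_t)}{\rho_t}\ \le\ CK_p(t).$$
*The infimum is over all rules. The lower bound holds even if $\Sigma_2=I$ is known.*

The proof of this lower bound uses ill-conditioned matrices, whereas [18] assumes bounded eigenvalues. We next show that the same exponential factor is needed in that setting. Define the *price* of a sequence of rules by
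$$\mathcal P_t(\phi)=\sup_{\kappa<\infty}\ \limsup_{p\to\infty}\ \frac1p\log\sup_{\Theta_\kappa}\frac{R(\phi)}{\rho_t}.$$
Put $a(u)=c(1-u)/(1-cu)$ and
$$\mathcal K_c(t)=\begin{cases}\displaystyle-\frac12\int_0^1\log\Big(1-\frac{1-t}{t}a(u)\Big)du,&t_0\le t\le1/2,\\[2mm]+\infty,&0<t<t_0,\end{cases}$$
with $\mathcal K_c(t)=\mathcal K_c(1-t)$ for $t>1/2$. This function is continuous and decreasing on $[t_0,1/2]$, and
$$\mathcal K_c(t_0)=-\frac{\log(1-c)}{2c},\qquad \mathcal K_c(1/2)=-\frac{\log(1-c)}{2c}-\frac12.$$

**Theorem 3.2.**

*(i) Every sequence of rules satisfies $\mathcal P_t(\phi)\ge\mathcal K_c(t)$ for all $t\in(0,1)$.*

*(ii) There are finite sets $\mathcal T_p$, not depending on the covariance matrices, such that $\phi^*=\phi_{\mathcal T_p}$ attains equality for all $t$. More precisely, for every $\kappa<\infty$,*
$$R(\phi^*)\le\exp\{p\,\mathcal K_c(t)+o(p)\}\,\rho_t\tag{3.1}$$
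*uniformly over $\Theta_\kappa$ and $t\in[t_0,1-t_0]$. Also, $R(\phi^*)\le R^G+o(1)$ uniformly over $\Theta_\infty$.*

The pairs used to prove (i) belong to the easy case of [18]. The last assertion of (ii) shows that $\phi^*$ is asymptotically no worse than the generalized QDA even where (3.1) is uninformative.

### 3.2 Comparison with the optimal QDA

Call $\xi>0$ *achievable* by a sequence of rules if there is a constant $M<\infty$ such that, for every $\kappa$,
$$R(\phi)\le e^{Mp}(R^O)^\xi\quad\text{on }\Theta_\kappa\text{ for all large }p.$$
The constant $M$ may not depend on $\kappa$.

**Corollary 3.1.** *A power $\xi$ is achievable by some sequence of rules if and only if $\xi\le1/(1+c)$. Uniformly on each $\Theta_\kappa$,*
$$R(\phi^*)\le(1-c)^{-n/2}e^{o(p)}\,(R^O)^{1/(1+c)}.$$

For strongly separated classes, a trained rule can therefore secure the fraction $n/(n+p)$ of the oracle exponent, and in the worst case no more.

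### 3.3 Comparison with the generalized QDA

Let $\Lambda(x)=x-1-\log x$.

**Proposition 3.1.** *If $\Sigma_2=\lambda\Sigma_1$ for a fixed $\lambda>1$, then*
$$\limsup_{p\to\infty}-\frac1p\log R^G\le\frac{1-c}{2c}\,\Lambda\Big(\frac1{\log\lambda+1/\lambda}\Big).$$
*Consequently, (1.2) has infinite price at every order and achieves no positive power.*

A different rescaling or recentering of the terms in (1.2) cannot reach the optimum either.

**Proposition 3.2.** *Suppose that a sequence of rules uses the data only through $(D_1,D_2,|S_1|,|S_2|)$. If $c>1/2$, then $\mathcal P_{1/2}(\phi)=\infty$. If $c\le1/2$, then*
$$\mathcal P_{1/2}(\phi)\ge\frac12\int_0^1\log\frac{1-cu}{1-2cu}\,du>\mathcal K_c(1/2).$$

**Remark 3.1.** Suppose that class 2 has more than $n$ training vectors. The extra vectors can be discarded, and the lower bounds allow $\Sigma_2$ to be known. Hence Theorem 3.1, the value of the optimal price for $t\le1/2$, and Corollary 3.1 remain valid, with $n$ the smaller sample size.

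Bound (3.1) also extends to unknown means with $\|\mu_1-\mu_2\|^2=o(p)$. Apply the rule to $n-1$ orthonormal contrasts from each sample and to $z-\bar x$. Under class $i$, this last vector is independent of the contrasts and has law $N(\mu_i-\mu_1,\Sigma_i+\Sigma_1/n)$. On $\Theta_\kappa$, its density relative to $N(0,\Sigma_i)$ has $L^s$ norm $e^{o(p)}$ for each fixed $s$. The means change $\rho_t$ by a factor $e^{o(p)}$. Hölder's inequality, followed by $s\to\infty$, gives the claim.

**Remark 3.2.** The optimality statements concern the worst case. We do not claim that $\phi^*$ is best for each individual pair. We also do not determine the price for a fixed $\kappa$, close the $\sqrt p$ gap in Theorem 3.1, or prove the upper bounds for non-Gaussian data.

## 4 Numerical values

The table evaluates our formulas at the four ratios used in the experiments of [18]. No simulation is involved.

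| $c$ | Orders with finite price | Best power $\xi$ | Optimal price at $t=1/2$ | Lower bound in Proposition 3.2 |
|---|---|---|---|---|
| 0.1 | $[0.091,0.909]$ | 0.909 | 0.0268 | 0.0278 |
| 0.3 | $[0.231,0.769]$ | 0.769 | 0.0945 | 0.1107 |
| 0.5 | $[0.333,0.667]$ | 0.667 | 0.1931 | 0.3466 |
| 0.8 | $[0.444,0.556]$ | 0.556 | 0.5059 | $\infty$ |

For a specific pair, take $c=1/2$ and $\Sigma_2=100\Sigma_1$. For large $p$, Proposition 3.1 gives $R^G\ge e^{-0.374p}$, while Theorem 3.1 gives $R(\phi_{1/2})\le e^{-0.616p}$.

## Appendix A: Proof of the main results

### A.1 Preliminary knowledge

We use the following standard facts. See [1, 15] for (F2) and (F3), and [5] for (F4).

**(F1)** The pivot $\operatorname{piv}_k(M)$ is the ratio of the $k$th and $(k-1)$th leading principal minors. It also equals $\min\{x^TMx:x_k=1,\ x_j=0\text{ for }j>k\}$, so it is superadditive in $M$. For invertible lower triangular $L$, we have $\operatorname{piv}_k(LML^T)=L_{kk}^2\operatorname{piv}_k(M)$.

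**(F2)** Write a standard Wishart matrix with $\nu$ degrees of freedom as $W=NPN^T$, with $N$ unit lower triangular and $P$ diagonal. The entries $P_k$ are independent $\chi^2_{\nu-k+1}$ variables. Given $P$ and the first $k-1$ rows of $N$, the part of row $k$ of $N^{-1}$ below the diagonal is centered Gaussian with covariance $W_{[k-1]}^{-1}$. Here $W_{[k-1]}$ is the leading submatrix of size $k-1$.

**(F3)** Let $z,y_1,\dots,y_m$ be i.i.d. nondegenerate centered Gaussian vectors, with $m\ge p$ and total scatter matrix $V$. Then $V^{-1/2}z$ is independent of $V$. It is distributed as the first $p$ coordinates of a uniform unit vector in $\mathbb R^{m+1}$.

**(F4)** With probability at least $1-2e^{-x^2/2}$, the singular values of a $\nu\times d$ standard Gaussian matrix, $\nu\ge d$, lie in $[\sqrt\nu-\sqrt d-x,\sqrt\nu+\sqrt d+x]$.

**(F5)** By Stirling's formula, $\log(\chi^2_\nu/\nu)$ has density $\exp\{-\frac\nu2\Lambda(e^x)+O(\log\nu)\}$, uniformly in $x$.

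Several lower bounds use pairs of the form
$$\Sigma_1=\operatorname{diag}(\epsilon^2\Sigma,\ \omega^2I_{p-d}),\qquad\Sigma_2=I_p,\tag{A.1}$$
where $\Sigma$ is $d\times d$, $|\Sigma|=1$ and $\omega\ge1$. For these pairs we write $z=(\epsilon z',z'')$. If $t\le1/2$, formula (1.1) gives
$$\rho_t\le t^{-p/2}\epsilon^{(1-t)d}\omega^{-t(p-d)}.\tag{A.2}$$

### A.2 Proof of Theorem 2.1

Write $T=LL^T$ with $L$ lower triangular, and transform all vectors by $L^{-1}$. By (F1), this changes none of $r,J_i,g_i$. Let $A$ and $B$ be the transforms of $W_1$ and $W_1+zz^T$. In these coordinates,
$$F^-=(I-A)^{-1}-I,\qquad F^+=(I-B)^{-1}-I.$$
Therefore
$$\prod_kr_k=\frac{|F^+|}{|F^-|}=\frac{|B|}{|A|}\cdot\frac{|I-A|}{|I-B|}=J_1J_2.$$

Suppose that $z$ belongs to class 2, and condition on $(W_1,T)$. The vector $v=(I-A)^{-1/2}L^{-1}z$ is a fixed orthogonal transform of the vector in (F3), so it has the same law. Hence $u=v/\sqrt{1-\|v\|^2}$ has density $\gamma_m(1+\|u\|^2)^{-(m+1)/2}$, and $1+\|u\|^2=J_2$.

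Let $G$ be the lower Cholesky factor of $F^-$, and put $w=G^{-1}(I-A)^{-1/2}u$. Since $(I-vv^T)^{-1}=I+uu^T$,
$$F^+=G(I+ww^T)G^T.$$
The map $u\mapsto w$ has determinant $|A|^{-1/2}$, so $w$ has density $\gamma_m|A|^{1/2}J_2^{-(m+1)/2}$.

Set $s_k=1+w_1^2+\dots+w_k^2$, with $s_0=1$, and $\tau_k=w_k/\sqrt{s_{k-1}}$. By (F1), $r_k=s_k/s_{k-1}=1+\tau_k^2$. The map $\tau\mapsto w$ is a triangular bijection of $\mathbb R^p$ with Jacobian
$$\prod_ks_{k-1}^{1/2}=\prod_kr_k^{(p-k)/2}.$$
Thus the conditional density of $\tau$, evaluated at the observed point, is $g_2$. This proves the second equality in (2.1).

For class 1, interchange the classes. This replaces $A$ by $I-B$, and $(F^-,F^+)$ by $((F^+)^{-1},(F^-)^{-1})$. The pivots of $M^{-1}$, computed in the reverse coordinate order, are the reciprocals of the pivots of $M$. The same argument in the reverse order therefore produces the same ratios $r_k$, with Jacobian $\prod_kr_k^{(k-1)/2}$ and density $g_1$. ∎

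### A.3 Proof of the upper bound in Theorem 3.1

**Lemma A.1.** *Fix $t\in(t_0,1/2]$. Let $U$ and $V$ be independent Wishart matrices with scales $\Sigma_1,\Sigma_2$ and degrees of freedom in $\{n,n+1\}$ and $\{m,m+1\}$, respectively. There is $C=C(c,t)$ such that, for large $p$, all pairs in $\Theta_\infty$ and $1\le s\le\sqrt p$,*
$$\big(\mathbb EH_t(U,V)^s\big)^{1/s}\le e^{Cs}K_p(t)\rho_t.$$

*Proof.* Both $H_t$ and $\rho_t$ are invariant under simultaneous congruence. We may therefore take $\Sigma_2=I$ and $\Sigma_1=\operatorname{diag}(\lambda_k)$.

Put $n_k=n+1-k$ and $m_k=m-k$. Both are of order $p$. Since $(1-t)m<t(n+1)$ and $t\le1/2$, we have $(1-t)m_k\le tn_k$.

By (F2), the pivots of $U$ and $V$ are $\lambda_kn_kX_k$ and $m_kY_k$, where the $X_k,Y_k$ are independent. Each of these is a chi-square variable divided by a number within 2 of its degrees of freedom. Let $\theta_k=(1-t)\lambda_k/((1-t)\lambda_k+t)$. Superadditivity and the arithmetic–geometric mean inequality give
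$$\operatorname{piv}_k(U+V)\ge\frac{m_k}t\big((1-t)\lambda_kX_k+tY_k\big)\ge\frac{m_k}t\big((1-t)\lambda_k+t\big)X_k^{\theta_k}Y_k^{1-\theta_k}.$$
Consequently,
$$\frac{|U|^{(1-t)/2}|V|^{t/2}}{|U+V|^{1/2}}\le\rho_t\prod_k\sqrt t\,\Big(\frac{n_k}{m_k}\Big)^{(1-t)/2}\Big(\frac{X_k}{Y_k}\Big)^{(1-t-\theta_k)/2}.$$
For $|b|\le\sqrt p$, the formula for chi-square moments gives $\log\mathbb EX_k^b=O((|b|+b^2)/p)$, and likewise for $Y_k$. The product of the random factors therefore has $s$th moment at most $e^{Cs^2}$.

Finally, $Z(\beta)=\sqrt{2\pi/\beta}\,(1+O(1/\beta))$. Up to a bounded factor, the deterministic terms other than $\rho_t$ multiply to
$$\prod_k\Big(\frac{n_k^tm_k^{1-t}}{\beta_k}\Big)^{1/2}\sqrt t\,\Big(\frac{n_k}{m_k}\Big)^{(1-t)/2}=\prod_k\Big(\frac{tn_k}{\beta_k}\Big)^{1/2}\asymp K_p(t).\qquad∎$$

By Markov's inequality, (2.3) and Theorem 2.1,
$$\mathbb P_{1|2}\le\mathbb E_2\frac{g_1^tg_2^{1-t}}{g_2}\le\mathbb E_2\Big[\frac{q_t(r)}{g_2}H_t(W_1,T-W_1)\Big]=\mathbb E_2H_t(W_1,W_2+zz^T).$$
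Similarly, $\mathbb P_{2|1}\le\mathbb E_1H_t(W_1+zz^T,W_2)$. Lemma A.1 with $s=1$ bounds both. ∎

### A.4 Proof of the lower bound in Theorem 3.1

Fix a rule, and let $\mathcal M$ be the supremum of $R/\rho_t$ over pairs with $\Sigma_2=I$. Use (A.1) with $d=p-1$, $\Sigma=NN^T$ and $\omega=1/(\alpha\epsilon^d)$. Here $N$ is unit lower triangular, $\epsilon$ is small, and $\alpha>0$ will be chosen in Step 3. By (A.2), $\rho_t\le t^{-p/2}\alpha^t\epsilon^d$.

**Step 1. Average over $N$.** Divide the first $d$ coordinates of the class 1 training vectors by $\epsilon$. Their scatter matrix is sufficient for $N$. It has the form $MPM^T$, where $M=NN_0$ and $(N_0,P)$ is distributed as in (F2) with $\nu=n$.

Put $w=M^{-1}z'$. Under class 1, $w=N_0^{-1}g$ for an independent standard Gaussian vector $g$. In particular, the conditional density $f(w\mid P)$ does not depend on $N$.

Let $\psi(M,P,w)$ be the probability of choosing class 1, averaged over the remaining training data and over $z''\sim N(0,1)$. The $N(0,\omega^2)$ density is at least $1/\omega$ times the standard normal density. Since $dz'=dw$,
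$$\frac{2R}{\epsilon^d}\ge\alpha\,\mathbb E\big[1-\psi(NN_0,P,N_0^{-1}g)\big]+(2\pi)^{-d/2}\,\mathbb E\int_{\|w\|\le\varrho}\psi(NN_0,P,w)\,e^{-\epsilon^2\|NN_0w\|^2/2}dw$$
for every $\varrho>0$.

Average this inequality over $N$ uniform on $\Omega_b=\{N:|N_{ij}|\le b^{i-j},\ i>j\}$. Right multiplication by a fixed $N_0$ preserves Lebesgue measure and moves entry $(i,j)$ by $O(b^{i-j-1})$. Hence
$$\operatorname{vol}(\Omega_bN_0\,\triangle\,\Omega_b)/\operatorname{vol}(\Omega_b)\to0\qquad(b\to\infty).$$
In both terms we may therefore replace $\psi(NN_0,P,w)$ by the average of $\psi(N,P,w)$ over $\Omega_b$. By dominated convergence, the resulting error tends to zero as $b\to\infty$, uniformly in $\psi$.

Keeping $p$ fixed, let $\epsilon\to0$, then $b\to\infty$, then $\varrho\to\infty$. We obtain
$$2\mathcal M\ge t^{p/2}\alpha^{-t}\,\mathbb E\int\min\{\alpha f(w\mid P),(2\pi)^{-d/2}\}\,dw.\tag{A.3}$$

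**Step 2. Compute the integral.** Let $h_k=\sum_{j\le k}w_j^2/P_j$. This is the quadratic form of $(g_1,\dots,g_k)$ in the inverse of the leading $k\times k$ submatrix of $N_0PN_0^T$. By (F2), given $P$ and $w_1,\dots,w_{k-1}$, the variable $w_k$ is $N(0,1+h_{k-1})$.

Change variables to $\zeta_k=w_k/\sqrt{1+h_{k-1}}$. Since $1+h_k=(1+h_{k-1})(1+\zeta_k^2/P_k)$, the integral in (A.3) equals
$$(2\pi)^{-d/2}\int\min\Big\{\alpha e^{-\|\zeta\|^2/2},\ \prod_{k\le d}(1+\zeta_k^2/P_k)^{(d-k)/2}\Big\}d\zeta.$$
Now let the $\zeta_k$ be independent $N(0,v_k)$ variables, independent of $P$, where $1/v_k=t-(1-t)a_k$. These variances are bounded because $t>t_0$. Define
$$Y=\frac12\sum_{k\le d}(1+a_k)\zeta_k^2,\qquad\Delta=\frac12\sum_{k\le d}\big[(d-k)\log(1+\zeta_k^2/P_k)-a_k\zeta_k^2\big].$$
As $a_p=0$, we have $\prod_{k\le d}(tv_k)^{1/2}=K_p(t)$. Thus (A.3) becomes
$$2\mathcal M\ge\sqrt t\,K_p(t)\ \mathbb E\min\big\{e^{-(1-t)(Y-\log\alpha)},\ e^{t(Y-\log\alpha)+\Delta}\big\}.\tag{A.4}$$

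**Step 3. Choose $\alpha$.** The independent variables $\zeta_k^2((d-k)/P_k-a_k)$ have means and variances $O(1/p)$. Replacing each logarithm in $\Delta$ by its linear term causes an error of at most $\sum_kp\,\zeta_k^4/P_k^2$, which has bounded expectation. Hence $\mathbb E|\Delta|=O(1)$. Also $\operatorname{Var}Y=O(p)$.

For a suitable $C$, the event $\{|\Delta|\le C,\ |Y-\mathbb EY|\le C\sqrt p\}$ has probability at least $1/2$. By the pigeonhole principle, some $\alpha$ satisfies
$$\mathbb P\big(|\Delta|\le C,\ |Y-\log\alpha|\le1\big)\ge\frac1{C'\sqrt p}.$$
Substituting this in (A.4) completes the proof. ∎

### A.5 Proof of Theorem 3.2(ii)

Suppose that $z$ belongs to class $i$. If $\phi_{\mathcal T}$ errs and (1.2) does not, then $\mathcal E_i\ge p$. Hence
$$R(\phi_{\mathcal T})\le R^G+|\mathcal T|/p.$$

Fix $t\in\mathcal T$; by symmetry assume $t\le1/2$. By (2.3),
$$\max(\mathcal E_1,\mathcal E_2)\ge\mathcal E_1^t\mathcal E_2^{1-t}\ge1/H_t(W_1,W_2).$$
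For $x\ge p$, an error therefore implies $H_t(W_1,W_2)>1/x$ or $\mathcal E_i\ge x$. Put $s=\sqrt p$ and $B=e^{Cs}K_p(t)\rho_t$. Lemma A.1 gives
$$R(\phi_{\mathcal T})\le(xB)^s+|\mathcal T|/x.$$
Choose $x=B^{-s/(s+1)}$. If $|\mathcal T|<p$, we get
$$R(\phi_{\mathcal T})\le p\,B^{s/(s+1)}.\tag{A.5}$$
When this choice has $x<p$, the right side exceeds 1, so (A.5) still holds.

Let $\mathcal T_p=\{t_0+(1-2t_0)i/j_p:0<i<j_p\}$, where $j_p\to\infty$ and $j_p=o(p)$. Take the growth slow enough that, throughout the grid, Lemma A.1 applies with $C\le p^{1/4}$ and $p^{-1}\log K_p(t)-\mathcal K_c(t)\to0$ uniformly. This choice does not involve the covariance matrices.

On $\Theta_\kappa$, the function $p^{-1}\log\rho_t$ is bounded and Lipschitz in $t$, with constants depending only on $\kappa$. Thus (A.5) gives (3.1) on the grid. Uniform continuity of $\mathcal K_c$ extends it to $[t_0,1-t_0]$. ∎

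### A.6 Proof of Theorem 3.2(i) for $t_0\le t\le1/2$

Orders above $1/2$ follow by symmetry, and orders below $t_0$ are treated in Section A.7. Fix a positive continuous function $v$ on $[0,1]$ and $\delta>0$. Put
$$A_1=\frac12\int_0^1(v-1-\log v)\,du,\qquad A_2=-\frac12\int_0^1(1+\log v+av)\,du.$$
Below, "with high probability" means with probability tending to 1 as $p\to\infty$.

**Step 1. The prior.** For a large fixed integer $L$, let $s=\lfloor p/(L+1)\rfloor$, $d=Ls$ and $u_l=(l-1)/(L+1)$. Split $x\in\mathbb R^d$ into blocks $x^1,\dots,x^L$ of size $s$. In (A.1), let $\Sigma$ be the covariance of the recursion
$$x^l=B_l^Tx^{<l}+N(0,I_s),$$
with independent noise blocks. Then $|\Sigma|=1$, and $\|\Sigma\|$ and $\|\Sigma^{-1}\|$ are bounded in terms of $L$ and $\max_l\|B_l\|$. Give the entries of $B_l$ independent $N(0,b_l/p)$ priors.

Let $X$ be the $n\times d$ matrix of class 1 training data divided by $\epsilon$, and put $G_l=(X^{<l})^TX^{<l}$. By (F4), with high probability $G_l\succeq\theta_lpI$, where $\theta_l>0$ depends only on $c$, $L$ and the earlier $b_j$. Choose successively $b_l=L/\theta_l$.

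Given $X$, the matrices $B_l$ are independent and Gaussian. Under the class 1 predictive density $\hat f$, block $l$ of $z'$, given the earlier blocks, is
$$N\big(\hat B_l^Tz'^{<l},\ (1+h_l)I_s\big),$$
where
$$\hat B_l=(G_l+pI/b_l)^{-1}(X^{<l})^TX^l,\qquad h_l=(z'^{<l})^T(G_l+pI/b_l)^{-1}z'^{<l}.$$
For $l=1$, the mean and $h_1$ are zero.

Define another conditional density $Q$ of $z$ given $X$. It uses the same recursion, with the variance of block $l$ multiplied by $v_l=v(u_l)$, and takes $z''\sim N(0,I)$ independently. In Steps 2 and 3, $X$ has its marginal law and $z$ is drawn from $Q$.

**Step 2. Growth of $h_l$.** Let $h_l^0=(z'^{<l})^TG_l^{-1}z'^{<l}$. By the choice of $b_l$, with high probability
$$1+h_l\ge(1+h_l^0)/(1+1/L).$$
Block inversion gives $h_{l+1}^0=h_l^0+w_l^TV_l^{-1}w_l$. Here $w_l$ is the least squares prediction residual for block $l$, and $V_l$ is the residual scatter matrix. The latter is standard Wishart of size $s$ with $n-(l-1)s$ degrees of freedom. By (F4), with high probability
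$$\|V_l\|\le n(1-cu_l)\big(1+O(L^{-1/2})\big).$$

Given $X$ and the earlier blocks, $w_l$ is Gaussian with covariance $v_l(1+h_l)I_s$. A noncentral chi-square variable is stochastically larger than a central one. Therefore $\|w_l\|^2\ge v_l(1+h_l)s(1-o(1))$ with high probability. Combining these bounds,
$$\frac{1+h_{l+1}^0}{1+h_l^0}\ge1+\frac{cv_l}{(L+1)(1-cu_l)}\big(1-O(L^{-1/2})\big),$$
where the implied constant depends only on $c$.

Take logarithms and sum twice. As $L\to\infty$, the resulting Riemann sums converge to
$$\int_0^1\!\!\int_0^u\frac{cv(x)}{1-cx}\,dx\,du=\int_0^1av\,du.$$
Thus, for large fixed $L$ and with high probability,
$$\frac sp\sum_{l=1}^L\log(1+h_l)\ge\int_0^1av\,du-\delta.\tag{A.6}$$
We also have $\|\hat B_l\|\le b_l\|X\|^2/p$ and $h_l\le b_l\|z'^{<l}\|^2/p$. Induction over the blocks gives $\|z'\|^2\le C_Lp$ with high probability, where $C_L$ does not depend on $\epsilon$ or $\omega$.

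**Step 3. Change of measure.** Let $\ell_1=(L+1)^{-1}\log\omega$ and $\ell_2=-L(L+1)^{-1}\log\epsilon$. The law of large numbers for the standardized innovations gives
$$\frac1p\log\frac Q{\hat f}\le\ell_1+\frac s{2p}\sum_l(v_l-1-\log v_l)+o_P(1),$$
$$\frac1p\log\frac Q{f_2}=\ell_2-\frac s{2p}\sum_l\big[1+\log v_l+\log(1+h_l)\big]+\frac{\epsilon^2\|z'\|^2}{2p}+o_P(1).$$
Take $L$ large and then $\epsilon$ small. By (A.6), these two quantities are, with high probability, at most $\ell_1+A_1+\delta$ and $\ell_2+A_2+\delta$.

For small $\epsilon$, we can choose $\omega>1$ so that $\ell_1+A_1=\ell_2+A_2$. The prior average of the error of any rule is then at least
$$\frac12\mathbb E\int\min(\hat f,f_2)\ge\frac14\exp\big\{-p\big[t(\ell_1+A_1)+(1-t)(\ell_2+A_2)+\delta\big]\big\}.\tag{A.7}$$
By (F4), the prior probability of the complement of $\Theta_\kappa$ is at most $e^{-M(\kappa)p}$, where $M(\kappa)\to\infty$ as $\kappa\to\infty$. For a large fixed $\kappa$ and all large $p$, some pair in $\Theta_\kappa$ therefore has error at least half the right side of (A.7).

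Divide by (A.2) and let $\delta\to0$. The terms $\ell_i$ cancel, leaving
$$\mathcal P_t(\phi)\ge\frac12\int_0^1\big[1+\log(tv)-v\{t-(1-t)a\}\big]du.$$
Take $v=1/\max\{t-(1-t)a,\eta\}$. The integrand is then at least $\log(tv)$. Letting $\eta\downarrow0$ gives $\mathcal P_t(\phi)\ge\mathcal K_c(t)$ by monotone convergence. ∎

### A.7 Orders below $t_0$, and proof of Corollary 3.1

The obstruction here is a direction of large variance that the training sample fails to reveal. Fix $\epsilon\in(0,1)$, put $\eta=\epsilon^{(n+1)/(n+p+1)}$, and take $\Sigma_2=I$. Let $\Sigma_1$ be one of
$$\Sigma^0=\epsilon^2I,\qquad\Sigma^u=\epsilon^2I+(\eta^2-\epsilon^2)uu^T\quad(\|u\|=1).$$
All these pairs lie in $\Theta_{\epsilon^{-2}}$. For every $t\in(0,1)$ they satisfy
$$R^O\le\rho_t\le t^{-p/2}\epsilon^{(p-1)(1-t)}.\tag{A.8}$$

Since $\Sigma^u\succeq\Sigma^0$, the training density under $\Sigma^u$ is everywhere at least $(\epsilon/\eta)^n$ times that under $\Sigma^0$. Let $\bar f$ be the $N(0,\Sigma^u)$ density averaged over uniform $u$.

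For nonzero $z\in[-\eta,\eta]^p$, the condition $\|u-z/\|z\|\|\le\epsilon/\eta$ implies $z^T(\Sigma^u)^{-1}z\le2p$. This cap has probability at least $(\epsilon/3\eta)^p$, by the usual covering bound for the sphere. Using $(\epsilon/\eta)^{n+1}=\eta^p$, we obtain on the cube
$$(\epsilon/\eta)^n\bar f(z)\ge C^{-p},\qquad f_2(z)\ge C^{-p},$$
with an absolute constant $C$.

Let $\psi(z)$ be the probability that a given rule chooses class 1 when trained under $(\Sigma^0,I)$. Add its error $\mathbb P_{1|2}$ at $\Sigma^0$ to the average of its errors $\mathbb P_{2|1}$ at $\Sigma^u$. The sum is at least
$$\int\psi f_2+(\epsilon/\eta)^n\int(1-\psi)\bar f\ge(2\eta/C)^p.$$
Some pair in the family therefore has $R\ge\frac14(2\eta/C)^p$. By (A.8), for every $\xi>0$,
$$\liminf_{p\to\infty}\frac1p\log\sup_{\Theta_{\epsilon^{-2}}}\frac R{\rho_t^\xi}\ge\Big[\xi(1-t)-\frac1{1+c}\Big]\log\frac1\epsilon-C(t,\xi).\tag{A.9}$$

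For $\xi=1$ and $t<t_0$, the bracket is positive. Letting $\epsilon\to0$ completes the proof of Theorem 3.2(i). If $\xi>1/(1+c)$, the bracket is positive for small $t$. Since $R^O\le\rho_t$, such a power is not achievable.

For the positive part of the corollary, we may assume $\Sigma_1\ne\Sigma_2$. Let $t^*\in(0,1)$ minimize $\rho_t$. Under the density $f_1^{t^*}f_2^{1-t^*}/\rho_{t^*}$, the Gaussian quadratic form $Y=\log(f_1/f_2)$ has mean zero and variance $O(p)$, uniformly on $\Theta_\kappa$. Jensen's inequality gives
$$2R^O\ge\rho_{t^*}\mathbb Ee^{-|Y|}\ge\rho_{t^*}e^{-O(\sqrt p)}.$$
Let $t$ be the point of $[t_0,1-t_0]$ nearest to $t^*$. The function $-\log\rho_t$ is concave and vanishes at 0 and 1, so $\rho_t\le\rho_{t^*}^{1-t_0}$. Now apply (3.1), together with $\mathcal K_c(t)\le\mathcal K_c(t_0)$ and $1-t_0=1/(1+c)$. ∎

### A.8 Proof of Propositions 3.1 and 3.2

Let $\Delta_1=(z-\bar x)^T\Sigma_1^{-1}(z-\bar x)/p$, and define $\Delta_2$ similarly. For each class, whiten the data and apply (F2) in a basis whose last axis is the centered test vector. This gives
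$$\frac{(1-p/n)D_i}{p}=\frac{n-1}n\Delta_ie^{-U_i},\qquad\log|S_i|=\log|\Sigma_i|+U_i+U_i'+C_{n,p}.\tag{A.10}$$
Here $C_{n,p}$ is deterministic, $U_i\sim\log(\chi^2_{n-p}/(n-p))$, and $U_i'$ is a centered sum of independent variables $\log\chi^2_{n-k}$, $1\le k<p$. The four variables $U_i,U_i'$ are independent of each other and of $(\Delta_1,\Delta_2)$.

By Lyapunov's theorem, $U_i'$ converges to a nondegenerate normal law. Its density is log-concave. For log-concave densities, weak convergence to a law with a continuous density implies uniform convergence of the densities [4, Proposition 2]. Hence the density of $U_i'$ is eventually bounded away from zero on each compact set.

*Proof of Proposition 3.1.* Under class 1, $\Delta_1\to1$, $\Delta_2\to1/\lambda$ and $U_2\to0$ in probability. Fix $0<\nu<1/(\log\lambda+1/\lambda)$. By (A.10), conditionally on $e^{U_1}\in[\nu/2,\nu]$, rule (1.2) errs with probability tending to 1.

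By (F5), the conditioning event has probability $\exp\{-(n-p)\Lambda(\nu)/2+o(p)\}$. Letting $\nu$ increase to its upper limit proves the stated bound. That bound is $O(\log\log\lambda)$, whereas
$$R^O\le\rho_t\le\big(t^{-1/2}\lambda^{-(1-t)/2}\big)^p.$$
Letting $\lambda\to\infty$ proves the remaining assertions. ∎

*Proof of Proposition 3.2.* Use (A.1) with $\Sigma=I$ and $p-d=\lfloor\delta p\rfloor$. Put $\ell_1=\delta\log\omega$, $\ell_2=-(1-\delta)\log\epsilon$ and $\alpha=(1-c)/c$. For this pair, (A.10) shows that the rule is a function of
$$\big(\log\Delta_1-U_1,\ \log\Delta_2-U_2,\ U_1+U_1',\ U_2+U_2'\big).\tag{A.11}$$

Fix $\nu_1,\nu_2>0$, and let $b_j=2\nu_j/\nu_1$. Under class $j$, consider the event on which $\|z'\|^2/p$ and $\|z''\|^2/p$ are within $p^{-1/4}$ of $b_j$ and $\delta$, and both whitened sample means have norm at most $p^{1/4}$. On this event,
$$(\Delta_1,\Delta_2)=(b_j+\delta\omega^{-2},\ \delta+\epsilon^2b_j)+o(1).$$
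By (F5), the event has probability at least $e^{-p(B_j+\iota)}$, where
$$B_1=\ell_1+\tfrac12\Lambda(2),\qquad B_2=\ell_2-\tfrac12(1+\log b_2).$$
Here $\iota$ denotes an error that vanishes on letting $p\to\infty$, then $\epsilon\to0$ and $\omega\to\infty$, and then $\delta\to0$.

Consider the box of side $\delta$ centered at $(\log(2/\nu_1),\log\delta,0,0)$. On the event above, a value of (A.11) in this box corresponds to $e^{U_1}=\nu_j+\iota$, $U_2=\iota$ and bounded $U_1',U_2'$. By (F5) and the bound on the densities of $U_i'$, the class $j$ density of (A.11) is at least
$$\exp\big\{-p\big[B_j+\tfrac\alpha2\Lambda(\nu_j)+\iota\big]\big\}$$
throughout the box.

Choose $\omega$ to equalize $B_j+\frac\alpha2\Lambda(\nu_j)$ for $j=1,2$. Then $\omega\to\infty$ as $\epsilon\to0$. Integrating the smaller density over the box and dividing by (A.2) gives
$$\mathcal P_{1/2}(\phi)\ge\tfrac14\big[\log(\nu_2/\nu_1)-\alpha\Lambda(\nu_1)-\alpha\Lambda(\nu_2)\big].$$

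If $c>1/2$, then $\alpha<1$, and the right side diverges as $\nu_1\downarrow0$. Otherwise take $\nu_2=1+1/\alpha$ and $\nu_1\downarrow1-1/\alpha$. The bound becomes
$$\tfrac14\big[(\alpha+1)\log(\alpha+1)+(\alpha-1)\log(\alpha-1)-2\alpha\log\alpha\big]=\frac12\int_0^1\log\frac{1-cu}{1-2cu}\,du.$$
Finally, $\mathcal K_c(1/2)=\frac12\int_0^1\log\frac{1-cu}{1-c}\,du$. The strict inequality follows from $\int_0^1\log(1-2cu)\,du<\log(1-c)$, which is Jensen's inequality. ∎
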